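\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ledger}{\textsc{Ledger}}
\newcommand{\Ball}{\textsc{Ball}-tree}
\newcommand{\head}[1]{\smallskip\noindent\underline{\textbf{#1}}:}

\title{The Resolution Gap: How Many Balls And Features\\
Budgeted Nearest Neighbor Search Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Budgeted approximate nearest neighbor (ANN) search divides a fixed amount of
effort among many queries. The \Ledger{} framework of Mittal, Li, Koudas and
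Das groups the queries into $K$ balls by their hardness features, and chooses
among $G$ prices (beam widths) for each ball. The recall per query lost by
treating a ball as a unit is the \emph{resolution gap}. It enters their regret
bound multiplied by the length of the stream, and is left unquantified.

This paper determines how small the gap can be made when the same balls, or the
same features, must serve a range of budgets. Let the budget above the base
cost vary by a factor of two, and let queries ask for $k\ge G-1$ neighbors.
Then the worst-case gap of the best $K$ balls is $\Theta(1/\nu^2)$, where $\nu$
is the least integer with $\binom{G-1+\nu}{\nu}>K$. For small $\eps$ and
$G\ge2/\eps$, a gap of $\eps$ therefore takes $G^{\Theta(1/\sqrt\eps)}$ balls,
although $G^2$ balls close the gap at any single budget. In the same regime, if
$G^4$ balls may be rebuilt for every budget, it takes $\Theta(1/\sqrt\eps)$
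real-valued features. The lower bounds hold for arbitrary features. The
matching upper bounds use features that know each query's true cost and recall.
We also prove an exponential separation between one budget and many in a model
where the $k$ neighbors are found at independent exponential times.
\end{abstract}

\section{Introduction}

Graph indexes such as HNSW~\cite{hnsw} answer an ANN query by a best-first
walk. The beam width of the walk is its \textbf{price}, the distance
computations it uses are its \textbf{cost}, and the fraction of the $k$ true
neighbors it finds is its \textbf{recall}. When a workload shares one
\textbf{budget}, effort should go to the queries that gain most from it, and
this requires some summary of how hard each query is.

\head{Overview Of Ledger} Mittal, Li, Koudas and Das~\cite{ledger} map each
query to a few hardness features. A structure called the \Ball{} sends the
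query to the ball of the nearest of $K$ sites in feature space, and the ball
determines the price. Their regret bound for $T$ queries contains the term
$T\Delta_{\mathrm{res}}$, where the resolution gap $\Delta_{\mathrm{res}}$
compares the best prices per ball with the best prices per
query~\cite[Section~4.4]{ledger}. Better estimates within the balls do not
reduce this term. They observe that refinement never increases it, and that it
vanishes if all queries of a ball behave identically. They give no rate.

\head{The Case For Many Budgets} the features and the \Ball{} are constructed
without reference to the budget. This is useful, since one structure can then
serve light and heavy load. But which query deserves more effort depends on the
budget.

\begin{example}[Hardness Changes With The Budget]
Three prices cost $0$, $1$ and $2$ units above the base cost. Query $a$ reaches
recalls $0,\,0.6,\,0.6$ at these prices, and query $b$ reaches
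$0,\,0.5,\,0.9$. With one unit to share, $a$ should get it. With three units,
$b$ should get twice as much as $a$.
\end{example}

Such reversals can recur many times as the budget grows. We therefore ask:
\emph{with the best possible features, how small a resolution gap can $K$ balls
guarantee over a range of budgets?}

\head{Our Approach} we describe a query by its \emph{signature}, the list of
its optimal prices at a few well-chosen budgets. Signatures of length $O(m)$
give a gap of $1/m^2$ when the budget varies by a factor of two. We then build
workloads on which any balls with a comparable gap must encode much of a
signature of that length. Our contributions are as follows.

\underline{\textbf{First}}, we determine the worst-case gap of the best $K$
balls up to an absolute constant, for all $G$ and $K$ and every budget range of
ratio at least two, provided $k$ is not too small ($k\ge G-1$ suffices). For
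ratio two and $G\le K\le2^{\sqrt G}$, the gap is $\Theta((\log G/\log K)^2)$.
In this regime, squaring the number of balls improves it only by a constant
factor (Section~\ref{sec:fixed}).

\underline{\textbf{Second}}, we let the balls be rebuilt for every budget over
fixed features. For ratio two, $k\ge G-1$, small $\eps$, $G\ge2/\eps$ and
$G^4\le K\le G^{O(1)}$, a gap of $\eps$ takes $\Theta(1/\sqrt\eps)$ features.
For any $G$ and $k\ge G-1$, a gap of zero with boundedly many balls takes
exactly $G-1$ features. The features may have unlimited precision and need not
be continuous (Section~\ref{sec:rebuilt}).

\underline{\textbf{Third}}, we show that the effect needs no adversary. Suppose
the price is a cap on cost and the neighbors are found at independent
exponential times. Over a budget range of ratio two around the mean time,
per-query prices beat a fixed price by $\Theta(k^{-2/3})$. A lead of this order
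takes two balls at one budget, and $2^{\Theta(k^{1/3})}$ balls over the range
(Section~\ref{sec:random}).

All gaps are measured in the fluid relaxation, as in~\cite{ledger}, where the
budget holds on average. The lower bounds apply to the \Ball{} with any
features. The upper bounds show that they are tight, and do not supply features
that a cheap probe can compute. We have not optimized constants.

\section{Data Model And Problem Statement}\label{sec:model}

\head{Inputs} there are $G\ge2$ prices, which we identify with their positions
$[G]=\{1,\dots,G\}$ in the price list. Every query pays for price $1$, so we
measure costs and budgets above that payment. Our budget $\rho$ is thus the
residual rate of~\cite{ledger}. We write $\log$ for the base-two logarithm, and
all asymptotic constants are absolute.

\begin{definition}[Row And Workload]
The \emph{row} of a query $q$ consists of nondecreasing functions
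$R_q:[G]\to\{0,\frac1k,\dots,1\}$ (recall) and $C_q:[G]\to[0,\infty)$ (cost),
with $C_q(1)=0$. A \emph{workload} is a probability distribution on finitely
many queries.
\end{definition}

\begin{definition}[Resolution Gap]
An \emph{allocation} $\pi$ gives each query a possibly random price. Let
$U(\rho)$ be the largest mean recall $\E R_q(\pi)$ subject to
$\E C_q(\pi)\le\rho$. For a partition $c$ of the queries into \emph{balls}, let
$W_c(\rho)$ be the same maximum when the distribution of the price depends only
on the ball $c(q)$. The \emph{resolution gap} is
$\Delta_c(\rho)=U(\rho)-W_c(\rho)$.
\end{definition}

Allocations can be mixed, so $U$ and $W_c$ are concave. They are also
nondecreasing, with values in $[0,1]$. A \emph{window of $S$ octaves} is an
interval $[\rho_0,2^S\rho_0]$ with $\rho_0>0$. Throughout, $S\ge1$ and
\[
\Gamma(x)=\min\{1/x,\ S/x^2\}.
\]

\begin{problem}[Fixed Tree]\label{prob:fixed}
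Given a workload and a window, choose one partition into at most $K$ balls that
minimizes the largest gap in the window. Determine $\Delta^*(G,k,K,S)$, the
supremum of this minimum over all workloads and all windows of $S$ octaves.
\end{problem}

\begin{problem}[Rebuilt Tree]\label{prob:rebuilt}
Given a workload and a window, choose one feature map $\phi$ from queries to
$\R^d$. Then, separately for each budget, choose at most $K$ sites in $\R^d$. A
query joins the ball of the site nearest to $\phi(q)$, with ties going to the
earlier site. Determine $d^*(\eps)$, the least $d\ge1$ that allows a gap of at
most $\eps$ throughout the window, for all workloads and all windows of $S$
octaves.
\end{problem}

The \Ball{} is a candidate solution to Problem~\ref{prob:fixed}, with $K$ the
number of its smallest balls. Conversely, one feature (the index of the ball)
and $K$ sites can produce any partition into $K$ balls.

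\section{The Signature Framework}

\head{Overview} Section~\ref{sec:tariffs} gives the tools for the upper bounds
and Section~\ref{sec:stairs} the workloads for the lower bounds.
Section~\ref{sec:graph} shows that beam search on a graph produces these
workloads.

\subsection{Tariffs And Signatures}\label{sec:tariffs}

At a \emph{tariff} $\lambda>0$, the \emph{score} of price $g$ is
$R_q(g)-\lambda C_q(g)$. Let $V_q(\lambda)$ be the largest score and
$g_q(\lambda)$ the lowest price attaining it. The \emph{loss}
$\ell_q(g,\lambda)\ge0$ is $V_q(\lambda)$ minus the score of $g$. Put
$\rho(\lambda)=\E C_q(g_q(\lambda))$. The next lemma is standard Lagrangian
duality~\cite{everett}.

\begin{lemma}[Tariffs]\label{lem:tariff}
\textup{(a)} $g_q(\lambda)$ is nonincreasing in $\lambda$.
\textup{(b)} An allocation $\pi$ of mean cost at most $\rho(\lambda)$ has mean
recall at most $U(\rho(\lambda))-\E\ell_q(\pi,\lambda)$.
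\textup{(c)} For every $\rho>0$ there are tariffs $\lambda<\lambda'$, at which
no $g_q$ jumps, such that a mixture of the allocations $g_q(\lambda)$ and
$g_q(\lambda')$ attains $U(\rho)$.
\end{lemma}

\begin{proof}
Raising the tariff lowers the score of a higher price at least as much as that
of a lower one, which gives (a). Every allocation satisfies
\[
\E R_q(\pi)=\E V_q(\lambda)+\lambda\,\E C_q(\pi)-\E\ell_q(\pi,\lambda).
\]
Hence an allocation with zero loss is optimal for its own mean cost, and (b)
follows. For (c), the allocation $g_q(\lambda)$ changes at finitely many
tariffs. For small $\lambda$ it maximizes every recall, and for large $\lambda$
it costs nothing. If the former allocation fits the budget, use it. Otherwise
$\rho(\cdot)$ passes $\rho$ at some jump $\lambda^*$. By continuity of the
scores, the allocations on the two sides of $\lambda^*$ have zero loss at
$\lambda^*$, and some mixture of them costs exactly $\rho$.
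\end{proof}

The \emph{signature} of $q$ at tariffs $\lambda_1<\dots<\lambda_a$ is
$(g_q(\lambda_1),\dots,g_q(\lambda_a))$. It is monotone, so there are at most
$\binom{G-1+a}{a}\le G^a$ signatures. By Lemma~\ref{lem:tariff}(c), grouping
queries by signature closes the gap at any chosen budgets, using two tariffs
for each. In particular, \emph{$\binom{G+1}{2}\le G^2$ balls close the gap at a
single budget.} For a window we choose the budgets as follows, in a variant of
the classical approximation of concave functions by chords~\cite{rote}.

\begin{lemma}[Cutting The Window]\label{lem:cut}
For every integer $m\ge1$, the window can be cut into intervals, with at most
$3m$ endpoints in all, such that a partition with zero gap at both ends of an
interval has gap at most $\Gamma(m)$ on that interval.
\end{lemma}

\begin{proof}
Let $I(\rho)=U(\rho)-\rho U'_+(\rho)$ be the intercept of the right tangent of
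$U$. It is nondecreasing and lies in $[0,1]$. Cut at $\rho_02^{Sj/m}$ for
$0\le j\le m$. Also cut wherever $U$ or $I$ first reaches $j/m$, for
$1\le j<m$, if that point is in the window. Inside each resulting interval
$(u,v)$, both $U$ and $I$ vary by at most $1/m$.

If $W_c=U$ at $u$ and $v$, the concave function $W_c$ lies above the chord of
$U$. So the gap is at most $U(v)-U(u)\le1/m$. Now let $a\ge b$ be the slopes of
$U$ just right of $u$ and just left of $v$. Since $U(v)-U(u)\ge(v-u)b$,
\[
1/m\ \ge\ \big(U(v)-vb\big)-\big(U(u)-ua\big)\ \ge\ u(a-b).
\]
Thus $U$ exceeds its chord by at most $(v-u)(a-b)\le(2^{S/m}-1)/m$. This is at
most $S/m^2$ when $S\le m$.
\end{proof}

\subsection{The Staircase Workloads}\label{sec:stairs}

A hard query will gain recall in $s$ equal steps of increasing cost. Each step
hides the price that completes it, among $P$ candidates, and its cost, among
$L$ levels. Let $s,P,L$ be positive integers with $s\le k$ and $sP\le G-1$, and
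put
\[
N=sL,\qquad \delta=\min\{1,S/N\},\qquad
h=\lfloor k/s\rfloor/k\in\big[\tfrac1{2s},\tfrac1s\big].
\]

\begin{definition}[Staircase Workload $\mathcal H(s,P,L)$]
With probability $2/3$ the query is \emph{easy}: $R_q(1)=0$, and
$R_q(g)=C_q(g)=1$ for $g\ge2$. Otherwise it is \emph{hard}, and is given by
independent uniform vectors $z\in[P]^s$ and $w\in[L]^s$. For $j\in[s]$, step
$j$ has price and level
\[
y_j=1+(j-1)P+z_j,\qquad e_j=(j-1)L+w_j .
\]
With $y_0=1$ and $e_{s+1}=N+1$, the row of the query is
\[
R_q(g)=h\sum_{j=1}^{s}\mathbf 1[y_j\le g],\qquad
C_q(g)=h\sum_{j=1}^{s+1}2^{\delta e_j}\,\mathbf 1[y_{j-1}<g].
\]
The \emph{test budgets} are $\rho_t=\rho(\lambda_t)$, where
$\lambda_t=2^{-\delta(t+1/2)}$ and $t\in[N]$.
\end{definition}

One of our bounds also covers allocations that watch the search. A
\emph{monitored} allocation knows the ball and climbs the list one price at a
time. After each price it is told the true recall and cost so far, and decides
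whether to stop. It pays the cost of its final price.

\begin{lemma}[Decoding]\label{lem:decode}
The test budgets lie in the window $[\frac23,\frac23\,2^S]$. Suppose that
\[
\textup{(i)}\ \ L=1,\ P\ge4,\ K\le P^{s/4},\qquad\text{or}\qquad
\textup{(ii)}\ \ P=1,\ K\le(L/6)^s .
\]
Then every partition $c$ of $\mathcal H(s,P,L)$ into at most $K$ balls has
\[
\frac1N\sum_{t=1}^N\Delta_c(\rho_t)\ \ge\ \frac{\Gamma(N)}{96}.
\]
In case \textup{(ii)} this remains true if $W_c$ allows monitored allocations.
\end{lemma}

\begin{proof}
\emph{Optimal prices.} Fix a hard query and a tariff $\lambda_t$. Moving from
$y_{j-1}$ to $y_j$ changes the score by $h(1-2^{\delta(e_j-t-1/2)})$. This is
positive exactly when $e_j\le t$, and its absolute value is at least
\[
h(1-2^{-\delta/2})\ \ge\ h\delta/4\ \ge\ \gamma:=\delta/(8s).
\]
A price strictly between $y_{j-1}$ and $y_j$ scores $h$ less than $y_j$. A
price above $y_s$ scores at least $h$ less than $y_s$. The levels increase with
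$j$, so
\begin{equation}\label{eq:opt}
g_q(\lambda_t)=y_J,\qquad J=\#\{j\in[s]:e_j\le t\},
\end{equation}
and every other price has loss at least $\gamma$.

\emph{The window.} At $\lambda_t<1$ the easy query spends $1$, and a hard query
spends at most $sh2^{\delta N}\le2^S$. Hence
$\frac23\le\rho_t\le\frac23+\frac13\,2^S\le\frac23\,2^S$.

\emph{From gap to errors.} Among the permitted allocations, with no constraint
on cost, let $\pi_t$ minimize the mean loss at $\lambda_t$. It can be taken
deterministic. From now on, condition on the query being hard, and let $M$ be
the expected number of $t\in[N]$ for which $\pi_t$ does not choose
$g_q(\lambda_t)$. By Lemma~\ref{lem:tariff}(b), the average gap is at least
$\gamma M/(3N)$. Since $\delta/N=\Gamma(N)$, it suffices to show $M\ge s/4$.

\emph{Case} (i). Here $e_j=j$, so the optimal price at $\lambda_t$ is $y_t$,
which determines $z_t$. If $\pi_t$ errs with probability $\epsilon_t$, Fano's
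inequality~\cite{cover} gives $H(z_t\mid c)\le1+\epsilon_t\log P$. Therefore
\[
\tfrac34s\log P\ \le\ s\log P-\log K\ \le\ H(z\mid c)\ \le\ s+M\log P .
\]
As $\log P\ge2$, we get $M\ge s/4$.

\emph{Case} (ii). Here $y_j=j+1$. Consider the $L$ indices $t=(j-1)L+u$ with
$u\in[L]$. By~\eqref{eq:opt}, the optimal price is $j$ if $u<w_j$ and $j+1$
otherwise. Let $\hat w_j$ be one plus the number of these indices at which
$\pi_t$ chooses a price at most $j$. Then $|w_j-\hat w_j|$ is at most the
number of errors at these indices. Moreover, $\hat w_j$ is a function of
$c,w_1,\dots,w_{j-1}$. This holds for monitored allocations too, because the
row up to price $j$ depends only on $w_1,\dots,w_{j-1}$.

An integer random variable $Z$ has $H(Z)\le\log3+\E|Z|$, by nonnegativity of
its relative entropy to the distribution $2^{-|i|}/3$. Apply this to
$w_j-\hat w_j$ and use the chain rule:
\[
s\log6\ \le\ s\log L-\log K\ \le\ \sum_{j=1}^sH(w_j\mid c,w_1,\dots,w_{j-1})
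\ \le\ s\log3+M .
\]
So $M\ge s$.
\end{proof}

The test budgets do not depend on the partition. Hence for a randomly built
tree, such as the \Ball{}, one fixed budget has expected gap at least
$\Gamma(N)/96$.

\subsection{Realizing Rows On A Graph Index}\label{sec:graph}

Beam search of width $p$ starts from an entry vertex and repeatedly expands the
nearest unexpanded vertex it has seen. It stops when at least $p$ seen vertices
are nearer than that one, and returns the $k$ nearest seen. The \emph{relative
neighborhood graph} joins two points unless some third point is nearer to both
than they are to each other.

\begin{proposition}[Realization]\label{prop:real}
Fix beam widths $k<p_1<\dots<p_G$, a workload, and $\eta>0$. There is a planar
point set, with a query point and an entry vertex for each $q$, such that beam
search of width $p_g$ on its relative neighborhood graph has recall $R_q(g)$.
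The number of distance computations beyond those of width $p_1$, measured in a
common unit, lies in $[C_q(g),C_q(g)+\eta]$.
\end{proposition}

\begin{proof}
Give each query a path of $G$ stages, entered at its first vertex. Stage $g$
consists of \emph{fillers}, then $k(R_q(g)-R_q(g-1))$ true neighbors (with
$R_q(0)=0$), then one \emph{barrier}. Stage $1$ has $p_G$ fillers. Stage
$g\ge2$ has total length $k+1+\lceil Q(C_q(g)-C_q(g-1))\rceil$, where
$Q=G(k+2)/\eta$ is the unit of cost. Any remaining true neighbors follow the
last barrier.

Rank the vertices by distance as follows. The $k$ true neighbors are nearest.
Insert the others in path order, making each filler nearer than all earlier
fillers and barriers, and placing barrier $g$ so that exactly $p_g$ earlier
vertices are nearer. This is possible because $k<p_g\le p_G$. A filler or true
neighbor has at most $k$ earlier vertices nearer than it, so it never stops the
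search. Hence width $p_g$ sees exactly stages $1,\dots,g$ of the path, which
gives the stated recall and cost.

Put the $i$th query at $(10i,-1)$. Put the $t$th vertex of its path above it,
at abscissa $10i+t\xi$ and at distance $1+\xi^2\cdot\mathrm{rank}$. All
vertices have ordinate $O(\xi^2)$ as $\xi\to0$. So for small $\xi$, any three
of them form an obtuse angle at the middle one, and the relative neighborhood
graph joins exactly the consecutive points from left to right. Expanding an
entry vertex may reveal one far point of the previous path. That point is never
expanded and adds only to the base cost.
\end{proof}

Raising all costs by at most $\eta$ replaces $U(\rho)$ by a value between
$U(\rho-\eta)$ and $U(\rho)$, and likewise for every $W_c$. By concavity, each
gap changes by at most $\eta/(\rho-\eta)$. The lower bounds of the next two
sections therefore hold for beam search in the plane. The entry vertices here
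are prescribed; we make no claim about the random layers of HNSW.

\section{One Tree For All Budgets}\label{sec:fixed}

The answer to Problem~\ref{prob:fixed} is governed by the first length at which
there are more possible signatures than balls.

\begin{theorem}[Fixed Tree]\label{thm:fixed}
Let $G\ge2$, $K\ge1$ and $S\ge1$, and let $\nu$ be the least positive integer
with $\binom{G-1+\nu}{\nu}>K$. If $k\ge\min\{G-1,8\nu\}$, then
\[
\Delta^*(G,k,K,S)=\Theta\Big(\min\Big\{\frac1\nu,\ \frac S{\nu^2}\Big\}\Big).
\]
The upper bound holds for every $k$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} If $\nu\le6$, the gap is at most $1\le36\,\Gamma(\nu)$.
Otherwise apply Lemma~\ref{lem:cut} with
$m=\lfloor(\nu-1)/6\rfloor\ge\nu/12$. Closing the gap at its endpoints takes at
most $6m\le\nu-1$ tariffs, and hence at most $K$ signatures. The gap in the
window is at most $\Gamma(m)\le144\,\Gamma(\nu)$.

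\emph{Lower bound.} Put $D=G-1$, and recall that $\binom ab\le(ea/b)^b$. If
$D\ge256\nu$, take $s=8\nu$, $P=\lfloor D/s\rfloor\ge32$ and $L=1$. Then
\[
K<\binom{D+\nu}{\nu}\le\big(e(8P+9)\big)^\nu\le P^{2\nu}=P^{s/4},
\]
so case (i) of Lemma~\ref{lem:decode} applies. If $D<256\nu$, take
$s=\min\{D,\nu\}$, $P=1$ and $L=\lceil4200\nu/s\rceil$. Then
\[
K<\binom{D+\nu}{s}\le(700\nu/s)^s\le(L/6)^s,
\]
so case (ii) applies. In both cases $s\le k$, $sP\le D$ and $N\le4201\nu$.
Hence some budget in the window has gap at least
$\Gamma(N)/96=\Omega(\Gamma(\nu))$.
\end{proof}

For $S=1$ and $k$ as in the theorem, the estimates
$(a/b)^b\le\binom ab\le(ea/b)^b$ give
\[
\Delta^*=
\begin{cases}
\Theta\big((\log G/\log K)^2\big), & G\le K\le2^{\sqrt G},\\[2pt]
\Theta\big(G^{-2}K^{-2/(G-1)}\big), & K\ge4^G .
\end{cases}
\]
To state the bound in terms of a target gap $\eps\in(0,1)$, let
\[
m(\eps)=\big\lceil\min\{1/\eps,\ \sqrt{S/\eps}\}\big\rceil ,
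\]
the least integer $m$ with $\Gamma(m)\le\eps$.

\begin{corollary}[Number Of Balls]\label{cor:balls}
Let $m=m(\eps)>96$, $G\ge m^2$ and $k\ge m$. Then $G^{6m}$ balls always suffice
for a gap of at most $\eps$ in the window. There are a workload and at most $m$
budgets in one window such that a partition with gap at most $\eps$ at all of
them has more than $G^{m/1536}$ balls.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:cut}. For the second, take
$s=\lfloor(m-1)/96\rfloor\ge m/192$, $P=\lfloor(G-1)/s\rfloor\ge\sqrt G$ and
$L=1$. Since $x\Gamma(x)$ is nonincreasing,
$\Gamma(s)/96\ge\Gamma(96s)\ge\Gamma(m-1)>\eps$. By
Lemma~\ref{lem:decode}(i), more than $P^{s/4}\ge G^{m/1536}$ balls are needed.
\end{proof}

The logarithmic decay persists under diminishing returns, and when the search
is monitored.

\begin{corollary}[Concave Rows And Monitoring]
Let $K\ge2$ and $\min\{k,G-1\}\ge\lceil\log K\rceil$. There is a workload, with
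recall concave in cost for every query, on which every partition into $K$ balls
has gap $\Omega(1/\log^2K)$ somewhere in a fixed window of one octave. This
holds even with monitored allocations.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:decode}(ii) to $\mathcal H(\lceil\log K\rceil,1,12)$. The
steps of a hard query gain $2^{-\delta e_j}$ recall per unit of cost, which
decreases with $j$, and later prices gain nothing. The easy query has a single
step.
\end{proof}

\section{Rebuilding The Tree For Every Budget}\label{sec:rebuilt}

Since $G^2$ balls suffice at one budget, a natural remedy is to rebuild the
tree whenever the budget changes. A single real feature can encode a whole row,
so one might expect few features to be enough. But the placement rule reads the
features only through comparisons of distances to sites, and this limits what
it can extract.

\begin{theorem}[Number Of Features]\label{thm:features}
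\textup{(a)} Let $\eps\in(0,1)$, $m=m(\eps)$, $G\ge m^2$, $k\ge m$ and
$K\ge G^4$. Then
\[
d^*(\eps)=\Theta\Big(\Big\lceil\frac{m\log G}{\log K}\Big\rceil\Big).
\]
\textup{(b)} If $k\ge G-1$ and $K\ge\binom{G+1}2$, then $d^*(0)=G-1$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Consider the partitions used at $N$ budgets. The balls of
a query in all of them are determined by the membership of $\phi(q)$ in at most
$N\binom K2$ halfspaces, one for each pair of sites at each budget. As the
workload is finite, we can shift the bounding hyperplanes off the feature
points without changing any membership. An arrangement of $n$ hyperplanes in
$\R^d$ has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ cells~\cite{matousek}. So
the common refinement of the $N$ partitions has at most
\begin{equation}\label{eq:cells}
(NK^2)^d
\end{equation}
balls. At each of the $N$ budgets, its gap is at most that of the partition
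used there.

In (a), the bound is trivial for $m\le96$. Otherwise use the $N\le m\le K$
budgets of Corollary~\ref{cor:balls}. Then~\eqref{eq:cells} gives
$K^{3d}>G^{m/1536}$, as required. In (b), suppose $d\le G-2$ and use
$\mathcal H(G-1,1,L)$. For large $L$ we have $((G-1)LK^2)^d\le(L/6)^{G-1}$, so
Lemma~\ref{lem:decode}(ii) gives a positive gap.

\emph{Upper bound in} (a). Let $a=\lfloor\log K/(4\log G)\rfloor\ge1$. Divide
the intervals of Lemma~\ref{lem:cut} into at most $\lceil3m/a\rceil$ groups of
at most $a$ intervals. The endpoints in group $i$ need at most $4a$ tariffs, so
they give at most $G^{4a}\le K$ signatures. Let feature $i$ be the index in
$[K]$ of the query's signature. For a budget in group $i$, put the sites at
$1,\dots,K$ on axis $i$. The nearest site identifies the signature, so the gap
is at most $\Gamma(m)\le\eps$.

\emph{Upper bound in} (b). For $g\in[G-1]$, let feature $g$ be
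$\sup\{\lambda:g_q(\lambda)>g\}$, or $0$ if this set is empty. Given a budget,
take $\lambda<\lambda'$ from Lemma~\ref{lem:tariff}(c). They cut each axis into
three intervals. These are the nearest-point cells of $(\lambda+\lambda')/2$
and its reflections in $\lambda$ and $\lambda'$. Hence the product boxes are
the nearest-point cells of a product grid. Feature points lie in the interiors
of the boxes, and two queries share a box exactly when they share a signature
at $(\lambda,\lambda')$. Keep the grid points of the at most $\binom{G+1}2$
occupied boxes as sites. The gap is zero.
\end{proof}

The lower bounds use only that each budget reads the features through a fixed
set of fewer than $K^2$ halfspace tests. They therefore also cover kd-trees and
tree ensembles with that many splits, and predictors that average over the
nearest few of $K$ training queries.

\section{Results For A Random Workload}\label{sec:random}

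We now replace the finite workloads by a continuous model. The price is any cap
$x\ge0$ on the cost, and $C_q(x)=x$. The true neighbors are found at
independent times $X_1,\dots,X_k$ with distribution function $F(x)=1-e^{-x}$,
so that $R_q(x)=\frac1k\#\{i:X_i\le x\}$. The ball may be any measurable
function of these times. As $F$ is concave, the best recall with one ball is
$F(\rho)$. We call $W_c(\rho)-F(\rho)$ the \emph{lead} of $c$.

\begin{theorem}[Independent Discovery Times]\label{thm:random}
Let $k\ge1$ and $K\ge2$.
\begin{enumerate}
\item[\textup{(a)}] Every partition into $K$ balls has
$\int_0^\infty(W_c(\rho)-F(\rho))\,d\rho\le(\ln K)/k$.
\item[\textup{(b)}] The largest lead that one partition into $K$ balls can keep
at every $\rho\in[1,2]$ is $\Theta(\min\{(\log K)/k,\ k^{-2/3}\})$.
\item[\textup{(c)}] For each $\rho\in[1,2]$ we have
$U(\rho)-F(\rho)=\Theta(k^{-2/3})$, and two balls chosen for this $\rho$ have
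lead $\Omega(k^{-2/3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the total lead.} We use a continuous form of Massey's guessing
argument~\cite{massey}. Let $X$ be a uniformly chosen one of the $X_i$, and let
$\mathsf h$ denote differential entropy in nats. By concavity and subadditivity
of entropy,
\[
\mathsf h(X\mid c)\ \ge\ \tfrac1k\,\mathsf h(X_1,\dots,X_k\mid c)\ \ge\
1-(\ln K)/k .
\]
Let $\mu$ be the product of the distribution of the ball and Lebesgue measure
on $[0,\infty)$. Let $f(a,x)$ be the density of $X$ at $x$ given ball $a$. Then
$f$ is a probability density for $\mu$, with entropy $\mathsf h(X\mid c)$. Its
decreasing rearrangement $f^*$ is a density on $[0,\infty)$ with the same
entropy.

An allocation costs $\int\chi\,d\mu$ and earns $\int\chi f\,d\mu$, where
$\chi(a,x)\in[0,1]$ is the probability that ball $a$ gets a cap of at least
$x$. Hence $W_c(\rho)\le\int_0^\rho f^*$, and $\int_0^\infty(1-W_c)$ is at
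least the mean of $f^*$. A density on $[0,\infty)$ with entropy $\mathsf h$ has
mean at least $e^{\mathsf h-1}$~\cite{cover}. So
$\int_0^\infty(1-W_c)\ge K^{-1/k}\ge1-(\ln K)/k$. Since
$\int_0^\infty(1-F)=1$, this proves (a).

\emph{Step 2: the value of one bit.} Let $k^{-1/3}\le b\le1$. We show that two
balls give lead $\Omega(1/(kb))$ throughout any given interval of length $b$ in
$[1,2]$. Extend that interval by $b$ on each side to an interval
$A\subseteq[0,3]$. The number $Y$ of times in $A$ is binomial with parameters
$k$ and $p$, where $p=\Theta(b)$ and $1-p\ge e^{-3}$. Its variance is
$v=\Theta(kb)=\Omega(1)$, and its fourth central moment is at most $3v^2+v$.
H\"older's inequality gives $\E|Y-kp|\ge v^{3/2}/\sqrt{3v^2+v}=\Omega(\sqrt v)$.
So for an absolute constant $\alpha\in(0,1]$,
\[
\kappa:=\frac{\E(Y-kp)_+}{kp}\ \ge\ \frac{2e^3\alpha}{\sqrt{kb}} .
\]
Let the first ball be the event $Y>kp$, and let $\psi$ be its probability.
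Given $Y$, the times in $A$ have density $e^{-x}/p$. So on $A$, the two balls
contribute to mean recall at rates $(\psi+\kappa)e^{-x}$ and
$(1-\psi-\kappa)e^{-x}$.

Put $u=\alpha/\sqrt{kb}\le b$. Give the first ball the cap $\rho+(1-\psi)u$ and
the second the cap $\rho-\psi u$. The mean cost is $\rho$, and the recall
exceeds $F(\rho)$ by
\[
(\psi+\kappa)\int_\rho^{\rho+(1-\psi)u}e^{-x}dx
-(1-\psi-\kappa)\int_{\rho-\psi u}^{\rho}e^{-x}dx
\ \ge\ \kappa e^{-3}u-u^2\ \ge\ \frac{\alpha^2}{kb}.
\]
The first inequality holds because, between the two caps, $e^{-x}$ is at least
$e^{-3}$ and varies by at most $u$.

Taking $b=k^{-1/3}$ gives the lower bounds in (c). For the lower bound in (b),
cut $[1,2]$ into $\min\{\lfloor\log K\rfloor,\lfloor k^{1/3}\rfloor\}$ equal
intervals and record one such bit for each.

\emph{Step 3: the lead of per-query prices.} This is a standard cube-root
estimate, as in~\cite{kimpollard}. Let $Z=R_q-F$ and $\rho\in[1,2]$. The
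tangent to $F$ at $\rho$ exceeds $F(x)$ by at least $e^{-3}\min\{(x-\rho)^2,1\}$.
Using its slope as the tariff, and $\E Z(\rho)=0$, we get
\[
U(\rho)-F(\rho)\le
\E\sup_{x\ge0}\Big(Z(x)-Z(\rho)-e^{-3}\min\{(x-\rho)^2,1\}\Big).
\]
Let $M_r=\sup_{|x-\rho|\le r}|Z(x)-Z(\rho)|$. Suppose this range of $x$ has
left end $x_0$ and probability $p\le\min\{2r,1\}$, and contains $Y$ of the
times. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} says that an
empirical distribution function of $n$ independent samples has uniform error
above $t$ with probability at most $2e^{-2nt^2}$. Its mean squared uniform
error is thus at most $1/n$. Applying this conditionally on $Y$ gives
\[
k^2\,\E\sup_{|x-\rho|\le r}|Z(x)-Z(x_0)|^2\le2\,\E Y+2\operatorname{Var}Y\le4kp .
\]
So $\E M_r^2=O(\min\{r,1\}/k)$. Split the range of $|x-\rho|$ at the radii
$r_j=2^jk^{-1/3}$, up to the first radius that is at least $1$. Since
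$(y-a)_+\le y^2/a$ for $a>0$,
\[
U(\rho)-F(\rho)\ \le\ \E M_{r_0}
+e^3\sum_{j\ge1}\frac{\E M_{r_j}^2}{r_{j-1}^2}+e^3\,\E M_\infty^2
\ =\ O(k^{-2/3}).
\]
This completes (c). Leads are nonnegative and at most $U-F$, so (a) and (c)
give the upper bound in (b).
\end{proof}

With $k$ a large constant multiple of $\log^3K$, parts (a) and (c) show that
every partition into $K$ balls has average gap $\Omega(1/\log^2K)$ over
$[1,2]$. Here all queries have the same cost at each price, and differ only by
chance.

\section{Related Work And Conclusion}

\noindent\underline{Query Hardness And Effort Tuning:} the closest work is
\Ledger{}~\cite{ledger}, from which we take the model, the tariff and the
resolution gap. We know of no earlier rate for that gap. Relative
contrast~\cite{he}, local intrinsic dimensionality~\cite{aumuller} and Steiner
hardness~\cite{steiner} each summarize a query by one number. Learned methods
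predict the effort a query needs~\cite{laet}, or its recall independently of
any target~\cite{qasp}. Theorem~\ref{thm:features} limits what any short list
of hardness measures can guarantee when it is reused across budgets.

\smallskip\noindent\underline{Quantization For Decisions:} Varshney and
Varshney~\cite{varshney} study the loss from grouping priors in hypothesis
testing. Merging the outputs of a channel with $G$ inputs into $K$ letters
loses $\Theta(K^{-2/(G-1)})$ mutual information in the worst case, for fixed
$G$~\cite{tal,kartowsky}. Theorem~\ref{thm:fixed} has the same exponent for
very large $K$. It concerns a different loss, and its constants are independent
of $G$, which exposes the logarithmic regime. The exponent in $1/\sqrt\eps$ is
that of the metric entropy of convex Lipschitz functions of one
variable~\cite{bronshtein}. Gopalan et al.~\cite{gopalan} show that
approximating the expectations of all such functions by linear statistics takes
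$\widetilde\Theta(\eps^{-2/3})$ statistics. Our features are unrestricted, and
it is the rule reading them that is limited.

\head{Conclusion And Future Work} at one budget, $G^2$ well-chosen balls remove
the resolution gap. Over a factor of two in the budget, with long price lists
and large $k$, a worst-case gap of $\eps$ takes $G^{\Theta(1/\sqrt\eps)}$ fixed
balls, or $\Theta(1/\sqrt\eps)$ features under rebuilt trees of polynomial
size. We leave open (a) the gap up to constants for small $k$, (b) the number
of features for short price lists and $\eps>0$, and (c) how close a cheap probe
can come to these limits on real data.

\begin{thebibliography}{99}\small
\bibitem{ledger} R. Mittal, M. Li, N. Koudas and G. Das. Ledger: Learned budget
allocation for approximate nearest neighbor search. arXiv:2611.41192, 2026.
\bibitem{aumuller} M. Aum\"uller and M. Ceccarello. The role of local intrinsic
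dimensionality in benchmarking nearest neighbor search. \emph{SISAP}, 2019.
\bibitem{bronshtein} E. M. Bronshtein. $\eps$-entropy of convex sets and
functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{cover} T. M. Cover and J. A. Thomas. \emph{Elements of Information
Theory}, 2nd edition. Wiley, 2006.
\bibitem{everett} H. Everett. Generalized Lagrange multiplier method for
solving problems of optimum allocation of resources. \emph{Oper. Res.} 11, 1963.
\bibitem{qasp} H. Ferhatosmanoglu, K. Kumar, T. Wagner and A. Warfield. QASP:
Query-adaptive robust vector search policy. arXiv:2607.29606, 2026.
\bibitem{gopalan} P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty and
M. Singhal. Omnipredictors for regression and the approximate rank of convex
functions. arXiv:2401.14645, 2024.
\bibitem{he} J. He, S. Kumar and S.-F. Chang. On the difficulty of nearest
neighbor search. \emph{ICML}, 2012.
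\bibitem{kartowsky} A. Kartowsky and I. Tal. Greedy-merge degrading has optimal
power-law. arXiv:1701.02119, 2017.
\bibitem{kimpollard} J. Kim and D. Pollard. Cube root asymptotics.
\emph{Ann. Statist.} 18, 1990.
\bibitem{laet} C. Li, M. Zhang, D. G. Andersen and Y. He. Improving approximate
nearest neighbor search through learned adaptive early termination.
\emph{SIGMOD}, 2020.
\bibitem{hnsw} Y. A. Malkov and D. A. Yashunin. Efficient and robust
approximate nearest neighbor search using hierarchical navigable small world
graphs. \emph{IEEE TPAMI} 42, 2020.
\bibitem{massart} P. Massart. The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{massey} J. L. Massey. Guessing and entropy. \emph{ISIT}, 1994.
\bibitem{matousek} J. Matou\v{s}ek. \emph{Lectures on Discrete Geometry},
Chapter 6. Springer, 2002.
\bibitem{rote} G. Rote. The convergence rate of the sandwich algorithm for
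approximating convex functions. \emph{Computing} 48, 1992.
\bibitem{tal} I. Tal. On the construction of polar codes for channels with
moderate input alphabet sizes. \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem{varshney} K. R. Varshney and L. R. Varshney. Quantization of prior
probabilities for hypothesis testing. arXiv:0805.4338, 2008.
\bibitem{steiner} Z. Wang et al. Steiner-hardness: A query hardness measure for
graph-based ANN indexes. \emph{PVLDB} 17, 2024.
\end{thebibliography}
\end{document}
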